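# Three Dimensions Suffice: Tight Randomized Gradient-Only Complexity for Nonconvex Stationarity at Smoothness Order Eight and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized search for an $\epsilon$-stationary point of a function on $\mathbb R^d$ with bounded initial gap and Lipschitz derivatives of orders $1,\dots,p$. The dimension, the order and all budgets are fixed as $\epsilon\downarrow0$. For $p\ge8$, we prove that the gradient-only query complexity is $\Theta(\epsilon^{-(p+1)/p})$ already in **dimension three**. The same bound holds for all but ten pairs $(d,p)$ with $d\ge3$, and it fails for every $p$ when $d\le2$. We also show that, when function values are available, a randomized algorithm beats this rate polynomially in dimension three for every $p$. For $p\ge7$, the least dimension in which the exponent $(p+1)/p$ is optimal for randomized algorithms is exactly three without function values and exactly four with them.

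## 1 Introduction

A Lipschitz $p$-th derivative allows regularized Taylor methods to find a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-(p+1)/p})$ iterations (Birgin et al., 2017). No randomized algorithm does better when the dimension may grow with $1/\epsilon$ (Carmon et al., 2020). Anonymous (2026) recently showed that this *classical rate* is the exact complexity of deterministic gradient-only algorithms in every fixed dimension.

**Why allow randomization?** That lower bound is one-dimensional. It fits an objective to a list of queries known in advance, so it depends on determinism. For $p=1$, random sampling reduces the cost on the line from $\epsilon^{-2}$ to $\epsilon^{-1}$. Chewi et al. (2023), who proved this, conjectured that the advantage disappears in the plane. Zhou et al. (2026) refuted the conjecture, leaving the question of where the advantage does disappear.

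**Why compare the two oracles?** In low dimension, function values let an algorithm compare distant points at unit cost. An algorithm with gradients alone must integrate along a curve. The one-dimensional construction of Anonymous (2026) does not address value queries, and cannot show how long this difference persists as the dimension grows. We ask:

*How many dimensions make the classical rate optimal for randomized algorithms, and does the answer depend on function values?*

### 1.1 Our Contributions

1. **A tight randomized bound in dimension three.** Theorem 3.1 proves that the gradient-only complexity is $\Theta(\epsilon^{-(p+1)/p})$, with no logarithmic loss, whenever $d\ge3$ and
$$p+1>\Big(\frac{d-1}{d-2}\Big)^3 .$$
This covers $d=3$ with $p\ge8$, $d=4$ with $p\ge3$, $d=5$ with $p\ge2$, and $d\ge6$ with every $p$. For $(d,p)=(3,7)$ we obtain the same exponent up to $o(1)$.

2. **A faster algorithm with function values.** Theorem 4.1 improves polynomially on the classical rate in dimension three, for every $p$. Thus, for $p\ge7$, the two oracles are polynomially separated in $\mathbb R^3$.

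3. **Both critical dimensions.** For $p\ge7$, Corollary 4.2 shows that the classical exponent becomes optimal exactly at $d=3$ without values and exactly at $d=4$ with values.

### 1.2 Related work

| Dimension | Order | Gradients only | Values and gradients |
|---|---|---|---|
| $1$ | $p=1$ | $\Theta(\epsilon^{-1})$ (Chewi et al., 2023) | $\Theta(\log(1/\epsilon))$ (Chewi et al., 2023) |
| $2$ | $p=1$ | $\widetilde O(\epsilon^{-4/3})$ (Zhou et al., 2026) | $O(\epsilon^{-1})$ (Hollender & Zampetakis, 2025) |
| $3$ | $p=1$ | | exponent $(\sqrt{13}-1)/2$ [B] |
| $\ge7$ | $p=1$ | $\Theta(\epsilon^{-2})$ [A] | $\Theta(\epsilon^{-2})$ [A] |
| $3$ (**here**) | $p\ge8$ | $\Theta(\epsilon^{-(p+1)/p})$ | $O(\epsilon^{-(p+1)/p+c_p})$, $c_p>0$ |
| $\ge4$ (**here**) | $p\ge6$ | $\Theta(\epsilon^{-(p+1)/p})$ | $\Theta(\epsilon^{-(p+1)/p})$ |

Table 1: Selected randomized query bounds on $\mathbb R^d$ with fixed budgets.

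**Lower bounds in fixed dimension.** Random hidden paths are the standard hard instances for local search (Aldous, 1983; Zhang, 2009), and Bubeck & Mikulincer (2020) used them for stationarity. The preprints [A] and [B] prove optimality of gradient descent in constant dimension, and [B] shows that it is not optimal in dimension three when values are available. The preprint [C] uses a recursive path construction for $p=2$ on a box. Our construction is also a recursive hidden path, with one coordinate serving as a clock as in Zhang (2009). It reaches dimension three by hiding the path in basins whose interiors are invisible to a gradient oracle.

**Algorithms.** We use the sampling idea of Aldous (1983), trapping arguments (Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2025), the tilted objectives of Ekeland (1974), and the second-moment bound for tree percolation (Lyons, 1992). Appendix A states where our results overlap with earlier ones.

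## 2 Preliminaries

Vector norms are Euclidean and tensor norms are operator norms. We write $k=p+1$ throughout.

**Definition 2.1** (Function class). The class $\mathcal F_{1:p}(\Delta,L_1,\dots,L_p)$ contains those $f\in C^p(\mathbb R^d)$ for which $f(0)-\inf f\le\Delta$ and $D^qf$ is $L_q$-Lipschitz for $1\le q\le p$.

Let $\mathsf R^{\nabla}_{d,p}(\epsilon)$ be the least $T$ for which some randomized algorithm, making at most $T$ exact gradient queries, outputs a point with $\|\nabla f\|\le\epsilon$ with probability at least $2/3$ on every function in the class. Define $\mathsf R^{f,\nabla}_{d,p}(\epsilon)$ in the same way for queries that also return $f(x)$. Internal computation is free, and the output need not have been queried. Set
$$N_\epsilon=\Delta L_p^{1/p}\epsilon^{-k/p},\qquad X_\epsilon=\epsilon^{-1}\min_{1\le q\le p}\Delta^{q/(q+1)}L_q^{1/(q+1)} .$$

Anonymous (2026, Proposition 3.3) gives a deterministic gradient-only algorithm using $O_{d,p}(1+N_\epsilon)$ queries. Hence
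$$\mathsf R^{f,\nabla}_{d,p}(\epsilon)\le \mathsf R^{\nabla}_{d,p}(\epsilon)=O_{d,p}(1+N_\epsilon).\tag{1}$$
Both complexities are nondecreasing in $d$, because an objective may ignore a coordinate.

**Definition 2.2** (Critical dimension). For a given oracle and order $p$, the *critical dimension* is the least $d$ for which the complexity is $\epsilon^{-(p+1)/p+o(1)}$ as $\epsilon\downarrow0$ with fixed positive budgets.

## 3 Tight randomized complexity without function values

**Theorem 3.1** (Gradient-only complexity). *Fix $d$, $p$ and positive budgets, and let $\epsilon\downarrow0$.*

1. *If $d\ge3$ and $p+1>\big(\frac{d-1}{d-2}\big)^3$, then $\mathsf R^\nabla_{d,p}(\epsilon)=\Theta(\epsilon^{-(p+1)/p})$.*
2. *At the boundary pair, $\mathsf R^\nabla_{3,7}(\epsilon)=\epsilon^{-8/7+o(1)}$.*
3. *If $d\le2$, then $\mathsf R^\nabla_{d,p}(\epsilon)=O(\epsilon^{-(p+1)/p+c})$ for some $c=c(p)>0$.*

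### 3.1 Upper bound: estimating values along circles

In the plane, a curve both carries value information and traps the gradient flow. Randomized quadrature along circles therefore beats the classical rate.

**Proposition 3.2** (Planar upper bound). *For every $p\ge1$ and $N_\epsilon\ge2$,*
$$\mathsf R^\nabla_{2,p}(\epsilon)=\widetilde O_p\big(N_\epsilon^{1-1/(4p+3)}\big).$$

The proof is in Appendix B.2. The exponent is not optimized, since we need only a polynomial improvement.

### 3.2 Lower bound: nested basins with invisible interiors

One construction handles both oracles. Put
$$\kappa=\Big(\frac{d-1}{d-2}\Big)^3\ \ (\text{gradients only},\ d\ge3),\qquad \kappa=\frac{(d-1)(d-2)}{(d-3)^2}\ \ (\text{with values},\ d\ge4).$$

**Proposition 3.3** (Randomized lower bound). *Consider either oracle, with its value of $\kappa$. If $p+1>\kappa$, the complexity is at least $c_{d,p}X_\epsilon^{(p+1)/p}$ for all sufficiently large $X_\epsilon$. If $p+1=\kappa$, it is at least $X_\epsilon^{(p+1)/p-o(1)}$ as $X_\epsilon\to\infty$.*

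*Proof sketch.* Write $x=(t,y)$. The background rises like $t$, and a thin random tube descends through it like $-t$. A tube of depth $D$ needs width about $D^{1/k}$, so an algorithm could follow a single deep tube in long strides.

To prevent this, the tube repeatedly opens into a wide cylindrical *basin*. Inside it, a shallower and thinner tube wanders to a random exit. That tube opens into basins of its own, and so on.

The floor of a basin is the background minus a constant. A gradient query therefore detects the basin only by hitting its wall. In dimension three, a basin of length $b$, radius $r$ and wall width $s$ has visible cross-section about $rs$ instead of $r^2$. With primes denoting the next smaller scale, we need
$$rs\cdot b\ll b^2,\qquad s^2\cdot b\ll r^2,\qquad r's'\cdot b\ll r^2,\qquad b\ll (s')^{k}.$$
The first three conditions hide the next basin, the exit and the inner basins from $b$ queries. The last ensures smoothness. The limiting choice is $r=b^{3/4}$, $s=b^{1/4}$ and $b'=b^{1/2}$, which requires $k>8$. Appendix C gives the complete proof. □

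Propositions 3.2 and 3.3, together with (1), prove Theorem 3.1.

## 4 Function values in dimension three

**Theorem 4.1** (Complexity with function values).

1. *For every $p\ge1$, $d\le3$ and $N_\epsilon\ge2$,*
$$\mathsf R^{f,\nabla}_{d,p}(\epsilon)=O_p\Big(N_\epsilon^{\,1-1/(2p^2+7p+9)}\log^6N_\epsilon\Big).$$
2. *If $d\ge4$ and $p+1>(d-1)(d-2)/(d-3)^2$, then $\mathsf R^{f,\nabla}_{d,p}(\epsilon)=\Theta(\epsilon^{-(p+1)/p})$ as $\epsilon\downarrow0$ with fixed positive budgets. This includes all $d\ge4$ and $p\ge6$.*

*Proof sketch.* Part 2 follows from Proposition 3.3 and (1).

For part 1, uniform sampling first reaches a level whose sublevel set $S$ has small volume. Call a dyadic cube of side $\ell$ *heavy* if $S$ occupies volume at least about $K^2\ell^2$ in it, for a parameter $K$. Heaviness can be tested with about $\ell/K^2$ samples, which is cheaper than walking across the cube.

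When descent lingers in a heavy cube, we sample from $S$ by percolation through its heavy subcubes. The points of those subcubes that lie below the best sample are then covered by cubes of small total weight. Induction over the dyadic tree bounds the time spent in each cube. Appendix B.3 gives the algorithm and its analysis. □

**Corollary 4.2** (Critical dimensions). *For every $p\ge7$, the critical dimension is three for gradient-only queries and four for value-and-gradient queries.*

*Proof.* Combine Theorems 3.1 and 4.1. □

## 5 Conclusion

For $p\ge8$, randomization cannot improve on deterministic finite-difference regularization by more than a constant factor in any fixed dimension $d\ge3$, as long as only gradients are available. For these orders, function values move the threshold from three dimensions to four.

Two questions remain. Our gradient-only results do not determine the exponent for $d=3$ with $p\le6$, for $d=4$ with $p\le2$, or for $(d,p)=(5,1)$. We also do not determine the exact exponent with values in dimension three.

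# Appendix

## A Scope of the comparison with earlier work

We claim no novelty for the cases $p=1$ of our theorems, which are the subject of [A] and [B]. In particular, [B] has a better exponent than Theorem 4.1(1) for $p=1$. The case $p=2$ with values is closely related to the box-constrained problem of [C].

The advantage of randomized gradient-only trapping in the plane is due to Zhou et al. (2026). Proposition 3.2 is included only to make Corollary 4.2 self-contained.

The main new statements are the gradient-only lower bound in dimension three and the improvement with values in that dimension at all higher orders.

## B Proofs of the upper bounds

### B.1 Local models and trapping

Replace $f(x)$ by $2f(\xi x)/(\epsilon\xi)$, where $\xi=(\epsilon/(2L_p))^{1/p}$. Then $D^pf$ is $1$-Lipschitz, the gap is at most $N=\Theta(N_\epsilon)$, and we seek a point with $\|\nabla f\|\le2$. By (1), we may assume that $N$ is large. Let $\Lambda=\lceil C\log N\rceil$ for a sufficiently large constant $C$.

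Finite differences recover the derivatives of orders $1,\dots,p$ at a point, to any prescribed accuracy, from $O(1)$ gradient queries (Anonymous, 2026, Lemma C.3). By Taylor's theorem, on a cube of side $r$ they give a polynomial $P$ with $\|\nabla f-\nabla P\|=O(r^p)$. One value query also gives $|f-P|=O(r^k)$. Subdividing the cube into $O(1)$ pieces makes the implied constants as small as we wish. This provides two procedures.

- **Probing.** With $O(1)$ value-and-gradient queries, we deterministically find a point $y_Q$ in the closure of a cube $Q$ of side $r$, and its value, such that $f(y_Q)\le\inf_Qf+r^k$.
- **Exhaustive search.** If a ball of radius $w\ge1$ contains a point with $\|\nabla f\|\le1$, then $O(w^d)$ gradient queries find a point with $\|\nabla f\|\le2$. It suffices to use models on unit cubes with gradient error at most $1/2$.

Call such a ball a *trap*.

**Lemma B.1.** *If $\|z-x\|\le w$ and*
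$$\min_{\|y-x\|=w}f(y)>f(z)-(w-\|z-x\|),$$
*then the closed ball of radius $w$ about $x$ is a trap.*

*Proof.* Minimize $f(y)+\|y-z\|$ over the ball. By hypothesis, every boundary point has a larger value than $z$. The minimizer is therefore interior, and its gradient has norm at most one. □

### B.2 The planar algorithm

*Proof of Proposition 3.2.* At the current point $x$, consider the curve that follows one radius of length $w$ and then the circle about $x$. Cut it into $m$ arcs of length $O(w/m)$, and build a model $P$ on each arc.

Estimate the increment of $f$ along an arc $J$ by the increment of $P$ plus
$$|J|\,\langle\nabla f(U)-\nabla P(U),\,e(U)\rangle,$$
where $U$ is uniform on $J$ and $e(U)$ is the unit tangent. The errors are independent, have mean zero, and are $O((w/m)^k)$. Within an arc, use $P$ alone.

By Hoeffding's inequality, we estimate $f(y)-f(x)$ at all points of the circle with error $O((w/m)^k\sqrt{m\Lambda})$, except with probability $2me^{-\Lambda}$. Taking $m=\widetilde O(w^{2p/(2p+1)})$ makes this error at most $w/8$.

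If some estimate is at most $-3w/4$, move to that point. The objective decreases by at least $5w/8$, so there are $O(N/w)$ moves. Otherwise Lemma B.1 with $z=x$ certifies a trap, and we search it exhaustively. The total cost is $\widetilde O(Nw^{-1/(2p+1)}+w^2)$. Choose $w=N^{(2p+1)/(4p+3)}$. □

### B.3 The three-dimensional algorithm

This subsection proves Theorem 4.1(1). Let $K$ be the largest power of two with $K^{4k^2+6k+8}\le N$, and set
$$w=K^6,\qquad s=K^{4k+6}.$$
Let $H\in[8N,16N)$ be a power of two. We work with the half-open dyadic subcubes of the cube of side $H$ centered at the origin. An $r$-cube is one of side $r$. For $a\in\mathbb R^3$, put $F_a(y)=f(y)+\frac12\|y-a\|$.

**Moves.** There are two kinds.

- A *step* from $x$ uses models on $O(w^2)$ unit cubes to find a point $x^+$ on the sphere of radius $w$ about $x$, with value within $w/4$ of the minimum on that sphere.
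- A *jump* from $a$ moves to the minimizer of $F_a$ among $a$ and a list of probed points.

By Lemma B.1, the ball about $x$ is a trap if $f(x^+)>f(x)-3w/4$. It is also a trap if a later iterate comes within $w/2$ of $x$. In either case we finish by exhaustive search.

Until then, the following properties hold. The starting points of steps are more than $w/2$ apart. Every $F_a$ is nonincreasing along the iterates and decreases by at least $w/4$ at each step. The polygon through the iterates has length at most $2N$, so it meets $O(H/\ell)$ cubes of each side $\ell$.

**Initial stage.** Probe $\Lambda H/K^2$ uniformly random $s$-cubes and jump from the origin. Let $\theta$ be the resulting value of $F_0$. Let $S$ be the union of the $s$-cubes with $F_0(y_Q)<\theta$. Membership in $S$ costs $O(1)$ queries.

Order the $s$-cubes by $F_0(y_Q)$. The shortest initial segment of volume exceeding $K^2H^2$ is missed with probability at most $e^{-\Lambda}$. If it is hit, then $\operatorname{vol}S\le K^2H^2$.

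Next take $12s^k/w$ steps. If a later iterate $x$ lies in the $s$-cube $Q$, then $F_0(y_Q)\le F_0(x)+2s^k<\theta$. Hence all later iterates lie in $S$.

**Heavy cubes.** Attach to each cube $Q$ of side $\ell\ge s$ an independent sequence of uniformly random $s$-subcubes, generated as needed. Let $T_Q$ be the number of trials until $\Lambda$ of them have fallen in $S$, and put $\widehat V(Q)=\Lambda\ell^3/T_Q$. Chernoff bounds give, with probability $1-o(1)$ and for all such $Q$,
$$\tfrac12\operatorname{vol}(S\cap Q)\le\widehat V(Q)\le2\operatorname{vol}(S\cap Q).\tag{2}$$
From now on, fix $S$ and the sequences so that (2) and $\operatorname{vol}S\le K^2H^2$ hold.

Call $Q$ *heavy* if $\widehat V(Q)\ge K^2\ell^2$. With $O(\Lambda\ell/K^2)$ queries we can decide this, and compute $\widehat V(Q)$ when the answer is yes. Every $s$-cube in $S$ is heavy. Give each heavy cube the weight
$$W(Q)=\widehat V(Q)^{1/2}/K^{15}\ \ge\ (s^3/2)^{1/2}/K^{15}=w^{k-1}/\sqrt2.\tag{3}$$

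For heavy $Q$, let $\mathcal T(Q)$ be the tree of subcubes joined to $Q$ by a chain of heavy cubes. To each of its $s$-cubes attach all $w$-subcubes as leaves, each of weight $W=1$. The tree has at most $\Lambda$ levels. The *content* $\operatorname{ct}(Z)$ of a set $Z$ of leaves is the least total weight of a family of nodes covering $Z$.

**Searching a cube.** For a node $Q'$ of $\mathcal T(Q)$, let
$$\pi(Q')=\min\{W(Q''):Q''\in\mathcal T(Q),\ Q''\supseteq Q'\}/W(Q).$$
In one *round*, the root survives, and each child of a surviving node survives independently with probability $\pi(\text{child})/\pi(\text{parent})$. Thus $Q'$ survives with probability $\pi(Q')$. A *search* of $Q$ performs $4\Lambda^2$ independent rounds, probes all surviving leaves, and jumps.

**Lemma B.2.** *A search of $Q$ has expected cost $O(\Lambda^4w^2W(Q))$. It probes a leaf of any fixed set $Z$ with $\operatorname{ct}(Z)\ge W(Q)/4$, except with probability $e^{-\Lambda}$.*

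*Proof.* Testing the eight children of a surviving cube $Q'$ of side $\ell'>s$ costs $O(\Lambda\ell'/K^2)$. Heaviness gives $\ell'\le\widehat V(Q')^{1/2}/K$. By (2), the expected cost on one level is at most a constant times
$$\sum_{Q'}\frac{\widehat V(Q')^{1/2}}{\widehat V(Q)^{1/2}}\cdot\frac{\Lambda\widehat V(Q')^{1/2}}{K^3}\le\frac{4\Lambda\widehat V(Q)^{1/2}}{K^3}=4\Lambda w^2W(Q).$$
There are at most $2\widehat V(Q)/w^3=2w^2W(Q)^2$ leaves, and each survives with probability at most $1/W(Q)$. Summing over levels and rounds proves the cost bound.

By the max-flow min-cut theorem on the tree, there is a measure $\mu$ on $Z$ of total mass $\operatorname{ct}(Z)$ with $\mu(Q')\le W(Q')$ at every node. Applying this bound to all ancestors gives $\mu(Q')\le W(Q)\pi(Q')$. For one round, let
$$Y=\sum_{z\in Z}\frac{\mu(z)}{\pi(z)}\mathbf 1\{z\text{ survives}\}.$$
Then $\mathbb EY=\operatorname{ct}(Z)$. Two leaves $z,z'$ with lowest common ancestor $Q'$ both survive with probability $\pi(z)\pi(z')/\pi(Q')$. Hence
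$$\mathbb EY^2\le\sum_{Q'}\frac{\mu(Q')^2}{\pi(Q')}\le\Lambda\,W(Q)\operatorname{ct}(Z).$$
So $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge1/(4\Lambda)$. Independence of the rounds finishes the proof. □

**The algorithm.** A step from $x$ is *charged* to every heavy cube $Q$ such that $x$ lies in a leaf of $\mathcal T(Q)$. It is also charged to that leaf.

> **Algorithm 1** (Descent with percolation sampling).
> 1. Perform the initial stage.
> 2. Test the cubes containing the current point, from side $s$ upward, until one is not heavy or the root has been tested. Store the results.
> 3. Take a step and charge it.
> 4. Search every heavy cube $Q$ whose charge has just reached $\lceil W(Q)\rceil$. Return to line 2.
>
> Whenever a trap is detected, finish by exhaustive search.

**Lemma B.3.** *With probability $1-o(1)$, every heavy cube and every leaf $Q$ receives charge at most $64\,W(Q)$.*

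*Proof.* When $Q$ is searched from the point $a$, order the leaves $z$ of $\mathcal T(Q)$ by the score $F_a(y_z)$. Let $Z$ be the shortest initial segment of content at least $W(Q)/4$, if there is one. Each cube is searched at most once. By Lemma B.2 and a union bound, we may assume that every search probes a leaf of its segment $Z$.

We argue by induction on the side length. A leaf contains at most $64$ points that are more than $w/2$ apart, which proves the base case.

Let $Q$ be heavy. If it is never searched, the bound is immediate. Otherwise, consider the steps charged to $Q$ after its search, omitting the first $12w^{k-1}$ of them. We claim that their leaves have content less than $W(Q)/4$.

This is clear if no segment $Z$ exists. Otherwise, let $\theta'$ be the largest score in $Z$. The jump reaches a point with $F_a\le\theta'$. Each step under consideration starts at a point $x$ with $F_a(x)\le\theta'-3w^k$, so its leaf has score at most $F_a(x)+2w^k<\theta'$. These leaves lie in a proper initial segment of $Z$, which proves the claim.

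They are therefore covered by proper descendants of $Q$ of total weight less than $W(Q)/4$. A step charged to $Q$ that starts in such a descendant is also charged to that descendant. By induction and (3), the charge of $Q$ is at most
$$\lceil W(Q)\rceil+12w^{k-1}+16\,W(Q)\le(2+17+16)\,W(Q).\qquad\square$$

*Proof of Theorem 4.1(1).* Assign each step of line 3 to the largest cube $Q$ to which it is charged, and let $\ell$ be the side of $Q$. Either $Q$ is the root or its parent is not heavy. In both cases (2) gives $\widehat V(Q)\le16K^2\ell^2$, so $W(Q)\le4\ell/K^{14}$.

The iterates meet $O(H/\ell)$ cubes of side $\ell$. By Lemma B.3, a trap is therefore detected within $M=O(\Lambda H/K^{14})$ steps of line 3. Abort if this number is exceeded. The costs are as follows.

- The initial stage costs $O(\Lambda H/K^2+s^kw)$, and $s^kw\le N/K^2$.
- The tests of line 2 cost $O(\Lambda^2H/K^2)$.
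- The steps cost $O(w^2M)=O(\Lambda H/K^2)$.
- Each step is charged to at most $\Lambda$ cubes, so the searched cubes have total weight at most $\Lambda M$. The searches cost $O(\Lambda^5w^2M)$ in expectation.
- The final exhaustive search costs $O(w^3)=O(N/K^2)$.

The expected total is $O(\Lambda^6N/K^2)$. Aborting at a large constant multiple of this bound leaves success probability at least $2/3$. Finally, $K^2=\Theta(N^{1/(2k^2+3k+4)})$ and $2k^2+3k+4=2p^2+7p+9$. □

## C Proofs of the lower bounds

We first reduce adaptive search to an estimate for a single query. We then construct the objective, check its analytic properties, and prove that estimate. Constants are independent of the instance size $n$.

### C.1 A prediction lemma

**Lemma C.1.** *Let $O$ be a random oracle and $(\mathcal G_m)_{0\le m<n}$ a filtration. Let each $O_m$ be a $\mathcal G_m$-measurable oracle. Suppose that, for some $C_0,\gamma>0$,*
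$$\mathbb P\big(O(x)\ne O_m(x)\mid\mathcal G_i\big)\le C_0(m-i)^{-1-\gamma}\tag{4}$$
*for all $i<m$ and all $\mathcal G_i$-measurable $x$. Then there are $m<n$ and $c=c(C_0,\gamma)>0$ with the following property. An algorithm with $\mathcal G_0$-measurable coins and at most $cn$ queries to $O$ queries a point with $O(x)\ne O_m(x)$ with probability at most $1/4$.*

*Proof.* Let $\delta=\gamma/(2+\gamma)$ and $h_l=\lceil A2^{(1-\delta)l}\rceil$. Define
$$g_0=\varphi_0=0,\qquad g_{l+1}=2g_l+h_l,\qquad \varphi_{l+1}=\varphi_l+2C_02^lh_l^{-1-\gamma}.$$
Since $(1-\delta)(1+\gamma)=1+\delta$, a large constant $A$ ensures $\varphi_l\le1/8$ for all $l$. Also $g_l=O(2^l)$.

Suppose $i+g_l<n$, and consider an algorithm that knows $\mathcal G_i$ and keeps querying. Its *$(i,l)$-count* is the index of its first query with $O\ne O_{i+g_l}$, capped at $2^l$. We claim that this count always has expectation at least $(1-\varphi_l)2^l$. For $l=0$ the count equals one.

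For the inductive step, put $u=i+g_l$, $v=u+h_l$ and $m=v+g_l=i+g_{l+1}$. Let $M$ be the algorithm's $(i,l+1)$-count and $M_1$ its $(i,l)$-count.

Its first $M_1$ queries are among the first $2^l$ queries that it would make against $O_u$. Those $2^l$ points are $\mathcal G_u$-measurable. Let $E$ be the event that $O=O_v=O_m$ at all of them. By (4), $\mathbb P(E^c)\le\varphi_{l+1}-\varphi_l$.

Define a second algorithm that knows $\mathcal G_v$. It simulates the first algorithm against $O_v$ until it has answered a query with $O_v\ne O_u$, or has answered $2^l$ queries. It then continues the first algorithm using real queries to $O$. Let $M_2$ be its $(v,l)$-count.

On $E$, the simulated part is exactly the first $M_1$ queries of the real run, and none of them has $O\ne O_m$. So $M\ge M_1+M_2$ on $E$. By induction,
$$\mathbb EM\ge\mathbb EM_1+\mathbb EM_2-2^{l+1}\mathbb P(E^c)\ge(1-\varphi_{l+1})2^{l+1}.$$

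Finally, take the largest $l$ with $g_l<n$ and let $m=g_l$. Then $2^l=\Omega(n)$. By Markov's inequality, the $(0,l)$-count is at most $2^{l-1}$ with probability at most $2\varphi_l\le1/4$. □

### C.2 Parameters and random centers

Write $x=(t,y)\in\mathbb R\times\mathbb R^\nu$, where $\nu=d-1$, and refer to $t$ as time. Let $\beta=(\nu-1)/\nu$. Set $\bar\sigma=\beta^2$ for gradient-only queries and $\bar\sigma=2\beta-1$ for queries with values. In both cases $\kappa=\beta/\bar\sigma^2$. Choose
$$0<\sigma<\sigma_*<\bar\sigma,\qquad \rho=\sigma_*+1/\nu,\qquad 0<\lambda<\sigma_*/\beta .$$
The product $\lambda\sigma$ can be made arbitrarily close to $1/\kappa$. The exponent of a basin's visible cross-section will be
$$\omega=(\nu-1)\rho+\sigma\quad(\text{gradients only}),\qquad \omega=\nu\rho\quad(\text{with values}).$$

In both cases $\nu\sigma\le\omega<\nu-1$ and $\nu\rho\le\omega+1$. It follows that $\lambda\omega<\nu\sigma_*=\nu\rho-1$. We can therefore fix $\eta>0$ with
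$$1+\omega+\eta<\nu,\qquad 1+\nu\sigma+\eta\le\nu\rho,\qquad 1+\lambda(\omega+\eta)\le\nu\rho.\tag{5}$$

Let $b_0=1$, and let $b_{j+1}$ be the least power of two exceeding $b_j^{1/\lambda}$. Put $r_j=b_j^\rho$ and $s_j=b_j^\sigma$. For a power of two $g$ with $b_j\le g<b_{j+1}$, define
$$\ell(g)=\big(g\,b_j^{\omega+\eta}\big)^{1/\nu}.$$
These inequalities give, for some $\eta'>0$,
$$\ell(2g)\ge2^{1/\nu}\ell(g),\qquad \ell(g)\le g^{1-\eta'},\qquad r_j\le\ell(b_j),\qquad \ell(b_{j+1}/2)\le r_{j+1}.\tag{6}$$

Let $n$ be a large power of two, and let $J$ be maximal with $b_J\le n$. For $0\le j\le J$, a *block of level $j$* is a dyadic subinterval of $\{1,\dots,n\}$ of length $b_j$. Its *children* are the blocks of level $j-1$ that it contains.

Draw the following independent vectors in $\mathbb R^\nu$:

- for each dyadic interval $I$, a vector $\zeta_I$ uniform in the ball of radius $\ell(|I|)$;
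- for each block $B$ of level $j\ge1$, a vector $\zeta'_B$ uniform in the ball of radius $r_j$.

The *center* and *exit* of a block are
$$c_B=\sum_{I\supseteq B}\zeta_I,\qquad e_B=c_B+\zeta'_B,$$
with $e_B=c_B$ at level zero. By (6), if $B$ has level $j$, then the centers and exits of $B$ and all its sub-blocks lie within $C_1r_j$ of $c_B$. Put $R_j=(C_1+5)r_j$.

### C.3 The objective

Fix a $C^\infty$ function $\psi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and has $\psi'<0$ on $(0,1)$. For $r\ge s\ge1$, define
$$\chi[c,r,s](y)=\psi\Big(\frac{\|y-c\|-r}{s}\Big).$$

The *tube* has a center $c(t)$ and a size $s(t)$. A block $B$ of level $j$ is executed starting with the tube at $c_B$ with size $s_j$. Execution ends with the tube at $e_B$ with size $s_j$. At level zero nothing happens. For $j\ge1$, the block has a *basin* $\chi_B(t,y)$, which is *open* during the following four phases.

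1. **Inflation.** Let $\chi_B=\chi[c_B,r,s_j]$, with $r$ increasing from $2s_j$ to $R_j$.

2. **Traversal.** Keep $\chi_B$ fixed. Resize the tube to $s_{j-1}$. For each child in order, move the tube along a segment to the child's center and execute the child. Then move the tube along a segment to $e_B$ and resize it to $s_j$.

3. **Sweep.** With $z$ decreasing from $2R_j$ to $-2R_j$, let
$$\chi_B^\circ=\chi[c_B,R_j,s_j]\;\psi\Big(\frac{(y-c_B)_1-z}{s_j}\Big),\qquad \chi_B=1-(1-\chi^\circ_B)\big(1-\chi[e_B,4s_j,s_j]\big).$$
This takes $\chi_B$ from $\chi[c_B,R_j,s_j]$ to $\chi[e_B,4s_j,s_j]$.

4. **Contraction.** Let $\chi_B=\chi[e_B,r,s_j]$, with $r$ decreasing from $4s_j$ to $2s_j$.

The whole schedule starts at $t=1$, with the tube at the origin with size $s_J$. It moves to and executes each block of level $J$ in order, ending at a time $T$.

Only one parameter changes at any time. A change from $v_0$ to $v_1$ starting at $t_0$ follows $v_1+(v_0-v_1)\psi((t-t_0)/h)$. Its duration $h$ is deterministic, and equals a large constant times the following quantity:

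- $\ell(g)$, for a move between consecutive blocks that meet at the midpoint of a dyadic interval of length $2g$;
- $\ell(n)$, for the initial move;
- $r_j$, for every other operation of a block of level $j$.

By (6), each quantity bounds, up to a constant, both the size of the change and the width involved. We may therefore make all parameter speeds smaller than any fixed constant. The $i$-th time derivative of each parameter is $O(s^{1-i})$, where $s$ is the width of the profile concerned.

Each dyadic interval of length $g$ accounts for $O(g^{1-\eta'})$ time. Summing over dyadic subintervals shows that a block of level $j$ lasts $O(b_j)$, and that $T=O(n)$.

Let $t_B$ be the time at which $B$ opens. Its depth is $D_B=2(t_B-t_{\mathrm{parent}(B)})$, where the second time is $0$ at level $J$. The depth of the tube is
$$D(t)=2t-\sum_{B\text{ open}}D_B\ \ge0 .$$
For $1\le t\le T$, with $c=c(t)$ and $s=s(t)$, define
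$$f_0(t,y)=t-\sum_{B\text{ open}}D_B\,\chi_B(t,y)-D(t)\,\chi[c,2s,s](y)-s\,\chi[c,s,3s](y).\tag{7}$$
Call the last term the *collar*.

When a basin opens or closes, its profile agrees with $\chi[c,2s,s]$ to infinite order in $t$. The depth $D_B$ merely passes between two such profiles, so $f_0$ is $C^\infty$.

Outside $[1,T]$, keep the tube fixed. For $t\ge T$, use (7) with $D(t)=2T+2(t-T)\psi(t-T-1)$. For $t\le1$, put
$$f_0(t,y)=-t+2\vartheta(t)\big(1-\chi[0,2s_J,s_J](y)\big)-s_J\,\chi[0,s_J,3s_J](y),$$
where $\vartheta\ge0$ is smooth, vanishes for $t\le0$, and equals $t$ for $t\ge1/2$. Finally, for a small constant $\alpha>0$, set
$$f(t,y)=f_0(t,y)+\alpha\sqrt{1+\|y\|^2}.$$

### C.4 Regularity and absence of early stationary points

**Lemma C.2.** *We have $f(0)-\inf f=O(n)$. If $\delta\ge0$ and $k\lambda\sigma>1-\delta$, then*
$$\sup_x\|D^if(x)\|=O\big(n^{1-i/k+\delta}\big)\qquad(2\le i\le k).$$

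*Proof.* All profiles take values in $[0,1]$, and the depths at any time sum to $O(n)$. For $t\le1$ we have $f\ge-1-s_J$. Since $f(0)\le\alpha$, the gap is $O(n)$.

A profile of width $s$ has $i$-th derivatives $O(s^{-i})$ in $(t,y)$. This follows from the bounds on the parameters and from $\|y-c\|\ge s$ wherever a radial profile varies. The collar, the terms containing derivatives of $D(t)$ or $\vartheta$, and the term in $\alpha$ therefore contribute $O(1)$.

Put $\bar b_j=\min\{b_{j+1},n\}$, so that $s_j=\Omega(\bar b_j^{\lambda\sigma})$. At most one basin of each level $j$ is open. It has width $s_j$ and depth $O(\bar b_j)$. The tube also has size at least $s_j$ and depth $O(\bar b_j)$ for some $j$: take $j$ one below the level of the innermost open basin, or $j=J$ if no basin is open. Hence
$$\|D^if\|=O\Big(1+\sum_{j\le J}\bar b_j^{\,1-i\lambda\sigma}\Big).$$
The $\bar b_j$ are powers of two in $[1,n]$, each occurring at most twice. The exponent $1-i\lambda\sigma$ is strictly less than $1-i/k+\delta$, and the latter is nonnegative. Summing the geometric series proves the claim. □

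**Lemma C.3.** *For sufficiently small constant speeds and $\alpha$, there is a constant $c_2>0$ such that $\|\nabla f(t,y)\|\ge c_2$ whenever $t\le T$.*

*Proof.* First let $1\le t\le T$ and put $u=\|y-c(t)\|$. Write $\partial_u$ for the derivative in $y$ along the unit vector pointing away from $c(t)$. The schedule gives three facts.

(a) Every open basin equals one on $\{u\le2s\}$.

(b) A basin that is not being swept is a radial profile whose flat ball contains $c(t)$. So $\partial_u\chi_B\le0$. Its radius changes only while it is concentric with the tube, so also $(\partial_t+\partial_u)\chi_B\le0$.

(c) A basin being swept has $\partial_t\chi_B\le0$ and equals one on $\{u\le4s\}$. All other profiles are fixed during the sweep.

*Case $u\le2s$.* Differentiate along $(1,c'(t))$, which preserves $u$. By (a), the terms of (7) other than the collar contribute $1-D'(t)=-1$. The collar contributes $O(|s'|)$. The derivative is therefore at most $-1/2$.

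*Case $2s\le u\le3s$.* By (b) and (c), every term contributes nonnegatively to $\partial_uf_0$. The collar contributes at least $\frac13\min_{[1/3,2/3]}|\psi'|>0$.

*Case $u\ge3s$.* The term containing $D(t)$ vanishes together with its gradient. During a sweep, (c) gives $\partial_tf_0\ge1$. At other times, the collar $G=s\,\psi((u/s-1)/3)$ satisfies
$$(\partial_t+\partial_u)G=s'\psi+\tfrac13\psi'\cdot\big(1+\partial_tu-us'/s\big)\le\tfrac12 .$$
Indeed, $\psi'\le0$, and the bracket is positive when $u\le4s$ and the speeds are small. Together with (b), this gives $(\partial_t+\partial_u)f_0\ge1/2$.

Thus $\|\nabla f_0\|\ge c_1>0$ for $1\le t\le T$. Take $\alpha=c_1/2$.

Now let $t\le1$. If $\|y\|\le2s_J$, then $\partial_tf=-1$. Otherwise every term of $f$ is radially nondecreasing in $y$, and the term in $\alpha$ has radial derivative at least $\alpha/2$. □

### C.5 Predicting the oracle

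Let $O$ be the oracle of $f$. Let $\mathcal G_m$ be generated by the algorithm's coins, the $\zeta_I$ with $\min I\le m+1$, and the $\zeta'_B$ with $\max B\le m$. Let $\tau_m$ be the deterministic time at which the block $\{m+1\}$ is executed. The restriction of $f$ to $t\le\tau_m$ is $\mathcal G_m$-measurable.

Extend $\chi_B^\circ$ by $\chi[c_B,R_j,s_j]$ before the sweep and by zero after it. Define $O_m=O$ for $t\le\tau_m$. For $t>\tau_m$, let $O_m$ be the oracle of
$$t+\alpha\sqrt{1+\|y\|^2}-\sum_{B\ni m+1}D_B\,\chi^\circ_B(t,y),$$
where the sum is over blocks of positive level. This oracle is $\mathcal G_m$-measurable, because $\chi^\circ_B$ does not involve the exit of $B$.

**Lemma C.4.** *These oracles satisfy (4) with $\gamma=\lambda\eta$.*

*Proof.* Condition on $\mathcal G_i$, which fixes $x=(t,y)$. We may assume $t>\tau_m$. If $O(x)\ne O_m(x)$, then one of two events occurs.

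- The point lies near the tube: $\|y-c(t)\|\le5s(t)$.
- The point lies in the *visible set* of a basin $B$ that is open at time $t$ and has $\min B\ge m+2$.

With values, the visible set is the ball of radius $R_j+s_j$ about $c_B$. With gradients only, it is the shell of width $s_j$ where the radial profile varies. During a sweep it also includes the slab of width $s_j$, inside that ball, where the sweeping factor varies. The profiles centered at $e_B$ are covered by the first event.

For either oracle, the visible set at time $t$ is the translate by $c_B$ of a deterministic set of volume $O(b_j^\omega)$.

Let $g$ be the largest power of two with $g\le m-i$, and let $b_h\le g<b_{h+1}$. Then $b_h=\Omega(g^\lambda)$. Call a random vector *fresh* if it is not among the generators of $\mathcal G_i$. A dyadic interval $I$ of length $g$ that contains an integer at least $m+1$ has $\min I\ge i+2$, so $\zeta_I$ is fresh.

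*Basins.* At most one basin of each level $j$ is open at time $t$. If $j\le h$, then $c_B$ includes a fresh summand $\zeta_I$ with $|I|=g$. Condition on all the other vectors. The probability that $y$ is visible is then $O(b_j^\omega/\ell(g)^\nu)$. Summing over $j\le h$ gives
$$O\big(b_h^\omega/\ell(g)^\nu\big)=O\big(g^{-1}b_h^{-\eta}\big)=O\big(g^{-1-\lambda\eta}\big).\tag{8}$$
If $j>h$, use the fresh summand $\zeta_B$ instead. The probability is $O(b_j^\omega/\ell(b_j)^\nu)=O(b_j^{-1-\eta})$, and these terms sum to $O(g^{-1-\eta})$.

*The tube.* The point $c(t)$ is a deterministic convex combination of two consecutive stops. Each stop is the center or exit of a block $B$ with $\max B\ge m+1$. While the tube is at that stop, or is moving to or from it, its size is at most $s_j$, where $j$ is the level of $B$.

Choose a stop with weight at least $1/2$. Each of its summands has coefficient at least $1/2$ in $c(t)$. If one of them is fresh and uniform in a ball of radius $a$, the first event has probability $O((s_j/a)^\nu)$. There are three cases.

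- If $j\le h$, use the fresh $\zeta_I$ with $|I|=g$ and $I\supseteq B$. Since $s_j^\nu\le b_h^\omega$, the bound (8) applies.
- If $j>h$ and the stop is a center, then $B$ opens after $\tau_m$, so $\zeta_B$ is fresh. The probability is $O(b_j^{-1-\eta})$.
- If $j>h$ and the stop is an exit, then $\zeta'_B$ is fresh. By (5), the probability is $O((s_j/r_j)^\nu)=O(b_j^{-1-\eta})$.

All these bounds are $O(g^{-1-\lambda\eta})$, and $g>(m-i)/2$. □

### C.6 Scaling

*Proof of Proposition 3.3.* Treat the algorithm's output as one more query, and assume $c_2\le1$. By Lemma C.3, a point with $\|\nabla f\|<c_2$ has $t>T$. There, every $O_m$ reports a gradient whose first component is $1$, so $O\ne O_m$. By Lemmas C.1 and C.4, an algorithm with at most $cn-1$ queries outputs such a point with probability at most $1/4$.

If $k>\kappa$, take $\delta=0$. If $k=\kappa$, take any $\delta>0$. In either case we can choose the parameters so that $k\lambda\sigma>1-\delta$. Let $C_2$ bound the constants in Lemma C.2, and set
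$$\xi_0=\max_{1\le q\le p}(\Delta/L_q)^{1/(q+1)},\qquad \xi=\xi_0\,n^{\delta-1/k},\qquad F(x)=\frac{\Delta}{C_2n}\,f(x/\xi).$$

The gap of $F$ is at most $\Delta$. For $2\le i\le k$,
$$\|D^iF\|\le\Delta\,\xi_0^{-i}\,n^{\delta-i\delta}\le L_{i-1}.$$
So every realization of $F$ belongs to $\mathcal F_{1:p}(\Delta,L_1,\dots,L_p)$.

An $\epsilon$-stationary point of $F$ yields a point with $\|\nabla f\|<c_2$ whenever
$$n^{p/k+\delta}<\frac{c_2}{C_2}\cdot\frac{\Delta}{\epsilon\,\xi_0}=\frac{c_2}{C_2}\,X_\epsilon .$$
Take the largest power of two $n$ satisfying this inequality. An algorithm with at most $cn-1$ queries succeeds with probability at most $1/4$ on average over $F$, and hence on some fixed realization.

The complexity is therefore $\Omega\big(X_\epsilon^{1/(p/k+\delta)}\big)$. Taking $\delta=0$ proves the first assertion, and letting $\delta\downarrow0$ proves the second. □
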